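# Kernel-Matrix Determinant Estimates to High Precision from the Fewest Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels, Boomsma, Frellsen and Garreau (2021) stop the Cholesky decomposition of an $N\times N$ kernel matrix early and return its log-determinant with relative error $r$ and confidence $1-\delta$. Their theorem needs i.i.d. inputs and does not bound the stopping time, which can be $(1-O(r))N$. We give a stopping rule with the same guarantee for every fixed dataset read in random order. For fixed kernel amplitude and noise, and a log-determinant of order $N$, it reads
$$O\left(N\min\left\{1,\ \frac{\log(2/r)}{\log\big(N/\log(2/\delta)\big)}\right\}\right)$$
inputs. We prove that this is optimal simultaneously in $N$, $r$ and $\delta$. In particular, any fixed fraction of the data yields polynomially small error, for every bounded kernel. The main step is a dimension-free bound on subsampled kernel matrices at complex sampling rates.

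**Keywords:** Gaussian Processes, Optimal Stopping, Kernel Methods, Analytic Continuation

## 1. Introduction

Evaluating the marginal likelihood of a Gaussian process requires the log-determinant of a kernel matrix. A row-wise Cholesky decomposition reads the inputs one at a time, so one may hope to interrupt it once this quantity is known well enough. Bartels et al. (2021) proved that this can be done with a guarantee on the relative error.

Their lower bound on the log-determinant treats every unread input as redundant. As a result, the rule stops early only if the inputs already read were mostly redundant too. They ask for a probabilistic lower bound that would permit early stopping at higher precision.

We construct such a bound and determine, up to constant factors, how early one can stop. **Each additional digit of precision costs of order $N/\log N$ inputs, and no rule does better.** We assume nothing about smoothness, dimension, eigenvalue decay or the distribution of the inputs.

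The result concerns rates. Our constants are explicit but far too large for practical use, and we report no experiments.

## 2. Problem Setup, Related Work and Background

### 2.1 Problem setup

Fix inputs $x_1,\dots,x_N$, a positive semidefinite kernel $k$ with $k(x_i,x_i)\le\theta$, and a noise level $\sigma^2>0$. Write
$$K=[k(x_i,x_j)]_{i,j\le N},\qquad D=\log\det(K+\sigma^2I),\qquad \rho=\theta/\sigma^2.$$
A stopping rule knows $N$, $\theta$ and $\sigma^2$. It reads the inputs in uniformly random order and returns an estimate $\hat D$ after $\tau$ of them. We require $|\hat D-D|\le r|D|$ with probability at least $1-\delta$. A guarantee for all fixed datasets implies one for i.i.d. inputs, by conditioning.

### 2.2 Related work

The closest work is Bartels et al. (2021), whose theorem for kernel matrices we strengthen. Bartels et al. (2023) add a data-dependent lower bound, but it holds in expectation, and their theorems do not bound the stopping time. Ameli et al. (2025a,b) extrapolate determinants and spectra from submatrices, relying on a scaling law or on freeness. Kong and Valiant (2017) and Khetan and Oh (2017) recover spectra from estimated moments in other sampling models. Stochastic trace estimators (Ubaru et al., 2017; Cortinovis and Toni, 2026) multiply by the whole matrix and therefore read every input.

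For the kernel $\theta\,\mathbf 1_{\{x=x'\}}$, our problem is a relative of counting the distinct elements of a population. Wu and Yang (2018) showed that error $\varepsilon N$ in that count takes $\Theta(N\log(1/\varepsilon)/\log N)$ samples, for small $\varepsilon\ge N^{-1/2+c}$. Polyanskiy and Wu (2019) found the exact error exponent by complex analysis. Extrapolation in the sampling rate goes back to Good and Toulmin (1956).

These upper bounds treat each element separately, which is impossible for a general kernel. We show that the same rate nevertheless holds for all kernels. Our lower bound adapts the generating-function method of Polyanskiy et al. (2017) and Polyanskiy and Wu (2019).

The upper bound combines four existing ideas:

- recovery of analytic functions by Blaschke products (Osipenko, 1976);
- representation of independent disorder by tensor factors (Mookerjee, 1973);
- curvature of matrix-valued weights (Raufi, 2013; Cordero-Erausquin, 2018);
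- cancellation of Gaussian determinants by anticommuting variables (Parisi and Sourlas, 1979).

To our knowledge, the resulting bound, Theorem 3, is new.

### 2.3 Stopped Cholesky decomposition

After $n$ rows, the decomposition provides the log-determinant $D_n$ of the leading $n\times n$ block. Bartels et al. (2021) compare $\mathcal L_n=D_n+(N-n)\log\sigma^2$ with a probabilistic upper bound $\mathcal U_n$. They stop when both have the same nonzero sign and $\mathcal U_n-\mathcal L_n\le2r\min(|\mathcal U_n|,|\mathcal L_n|)$.

For $K=\theta I$ and $\sigma^2=1$, these bounds are $n\log(1+\theta)$ and $N\log(1+\theta)$. The rule then reads at least $N/(1+2r)$ inputs.

This cannot be repaired within their general theorem on sums that decrease in expectation. That theorem admits sequences that stay at their maximum until the stopping time and then drop to their minimum. An improvement must use more of the structure of kernel matrices.

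## 3. Extrapolated Cholesky Decomposition

We first describe the method informally. Draw independent uniform marks $U_i\in[0,1]$ and read the inputs by increasing mark. Then $S(z)=\{i:U_i\le z\}$ is a prefix of a uniformly random order. For a set $S$ with principal submatrix $K_S$, put
$$G_S(s)=\log\det(I+K_S/s),\qquad g(z,s)=\mathbb E\,G_{S(z)}(s).$$
The target is $D=N\log\sigma^2+g(1,\sigma^2)$. Decompositions stopped after about $pN$ rows reveal $g(z,s)$ for $z\le p$, up to fluctuations of order $\sqrt N$.

The function $g$ is a polynomial in $z$, of degree up to $N$. Stable extrapolation to $z=1$ requires a bound for complex $z$. We prove one inside the disc $|1-z|<1$, provided that the real part of $s$ grows as $z$ approaches the boundary.

We therefore extrapolate twice. The first step follows a curve on which the sampling rate rises to $1$ while an artificially large noise level falls. The second lowers the noise to $\sigma^2$. The estimate is a linear combination of log-determinants of leading blocks.

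> **Algorithm 1** (all quantities are defined in Section 4.2)
>
> 1. For $m=1,2,4,\dots$, while $24m\le J$:
>    - read the inputs in $S(24m/J)$;
>    - compute $\hat D_m$ and $\Delta_m$ from (1);
>    - if $(1+r)\Delta_m\le r|\hat D_m|$, return $\hat D_m$.
> 2. If no stage has returned, read all inputs and return $D$.

The test is that of Section 2.3, applied to the new bounds $\hat D_m\pm\Delta_m$.

## 4. Theoretical Justification

### 4.1 Notation

Choose $v_1,\dots,v_N\in\mathbb R^d$ with $K_{ij}=v_i^\top v_j$, and set $\Sigma_S=\sum_{i\in S}v_iv_i^\top$. For complex $z$, define
$$\mathbb E_zF(S)=\sum_{S\subseteq\{1,\dots,N\}}z^{|S|}(1-z)^{N-|S|}F(S).$$
For $s\notin(-\infty,0]$, let $G_S(s)=\sum_j\int_0^{\lambda_j}(s+x)^{-1}dx$, where the $\lambda_j$ are the eigenvalues of $K_S$. Put $g(z,s)=\mathbb E_zG_S(s)$. This extends the definitions of Section 3. Powers use the principal branch, and $\mathbb H=\{\omega:\operatorname{Re}\omega>1/2\}$.

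### 4.2 Stopping Condition

Both extrapolation steps use the following formula.

**Lemma 1 (Extrapolation).** *For $0<u\le1/3$ and integers $1\le j\le n$, set*
$$\xi_j=\frac{uj}{n},\quad \omega_j=\frac{1+1/\xi_j}{2},\quad B(\xi)=\prod_{l=1}^n\frac{\xi-\xi_l}{\xi+\xi_l},\quad \beta_j=\frac{2B(1)}{(1-\xi_j^2)B'(\xi_j)}.$$
*Then $\omega_j\ge1/(2u)$ and $\sum_j|\beta_j|\le6^n$. Every holomorphic $f$ with $|f|\le M$ on $\mathbb H$ satisfies*
$$\Big|f(1)-\sum_j\beta_jf(\omega_j)\Big|\le Me^{-un}.$$

Assume $N>\log(2/\delta)$ and define
$$\Lambda=\log\frac{N}{\log(2/\delta)},\quad J=\Big\lfloor\frac\Lambda5\Big\rfloor,\quad \kappa=\frac1{8\cdot10^6\sqrt{1+\rho}},\quad z(\omega)=\frac4{2+\omega+\omega^{5/6}}.$$
At stage $m$, take $(\omega_j,\beta_j)$ from Lemma 1 with $(u,n)=(3m/J,J)$. Take $(\omega'_l,\beta'_l)$ from Lemma 1 with $(u,n)=(\kappa,m)$, and put $s_l=(\sigma\omega'_l)^2$. Define
$$\hat D_m=N\log\sigma^2+\sum_{l=1}^m\sum_{j=1}^J\beta'_l\beta_j\,G_{S(z(\omega_j))}\big(s_l\sqrt{\omega_j}\big),\qquad \Delta_m=4(1+\rho)Ne^{-\kappa m}.\tag{1}$$
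Since $z(\omega_j)\le4/\omega_j\le24m/J$, this uses only inputs that have been read. Our main result follows.

**Theorem 2.** *For every dataset with $k(x_i,x_i)\le\theta$ and all $r,\delta\in(0,1)$ with $N>\log(2/\delta)$, Algorithm 1 satisfies, with probability at least $1-\delta$, both $|\hat D-D|\le r|D|$ and*
$$\tau\le10^{10}\sqrt{1+\rho}\;\frac N\Lambda\,\log\left(e+\frac{12(1+\rho)N}{r|D|}\right).$$

Of course $\tau\le N$ always. For $D=0$, the displayed bound is read as infinite.

Fix $\theta,\sigma^2,\delta$ and suppose that $|D|\ge cN$. Then $\tau=o(N)$ whenever $r=N^{-o(1)}$. For large $N$, any fixed fraction $p$ of the inputs suffices for $r=N^{-c'p}$, where $c'>0$ does not depend on $p$.

For i.i.d. inputs, one can also run the rule of Bartels et al. (2021) alongside, giving each rule failure probability $\delta/2$. Accepting the first answer retains the early stops of both.

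The proof rests on the next theorem.

**Theorem 3 (Complex sampling rates).** *Let $\|v_i\|^2\le\theta$, $P\succeq0$, $0<\eta\le1$ and $C_1=4\cdot10^9$. If*
$$|1-z|^2\le1-\eta|z|\quad\text{and}\quad\operatorname{Re}s\ge C_1\theta\eta^{-3},\tag{2}$$
*then, in operator norm,*
$$\big\|\mathbb E_z(sI+P+\Sigma_S)^{-1}\big\|\le\frac2{\operatorname{Re}s}.$$

The triangle inequality would lose a factor $(|z|+|1-z|)^N$. The bound above is independent of $N$, $d$ and $\|K\|$.

To prove it, we combine the linear systems for all sets $S$ into one system on a tensor product. We then construct an inner product in which that system is coercive and $\mathbb E_z$ is a functional of norm one. Coercivity comes from averaging over a Gaussian field. The averaging distorts $\mathbb E_z$ by determinants, which anticommuting operators cancel exactly.

### 4.3 Optimality

**Theorem 4.** *Fix $\theta,\sigma^2>0$ and the kernel $\theta\,\mathbf 1_{\{x=x'\}}$ on $\mathbb N$. There is $c>0$ such that the following holds for $r\le c$, $\delta\le1/8$ and $\Lambda\ge1/c$. Suppose that a possibly randomized rule satisfies*
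$$\mathbb P\big(|\hat D-D|\le r|D|\text{ and }\tau\le n\big)\ge1-\delta$$
*on every dataset of size $N$ with $|D|\ge cN$. Then*
$$n\ge cN\min\{1,\ \log(1/r)/\Lambda\}.$$

On this class of datasets, Theorems 2 and 4 match up to a factor depending only on $\theta$ and $\sigma^2$. The proofs of Theorems 2, 3 and 4 are in Appendices B, D and E.

## 5. Conclusion

### 5.1 Summary

For a log-determinant of order $N$, relative precision $r$ takes $\Theta(N\min\{1,\log(1/r)/\Lambda\})$ inputs in the worst case. At fixed confidence, a vanishing fraction of the data suffices exactly when $r=N^{-o(1)}$. Up to constants, the hardest datasets consist of repeated points with no other correlation.

### 5.2 Future work

We do not know whether the factor $\sqrt{1+\rho}$ is necessary. A practical method would also need much smaller constants, in Theorem 3 and in the extrapolation.

## Appendix A. Cost of the algorithm

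All stages together evaluate at most $J^2=O(\log^2N)$ determinants of order at most $\tau$. They use $O(\tau^2)$ kernel evaluations. Each determinant costs $O(\tau^3)$ arithmetic operations by the classical decomposition, or $O(\tau^{2.81})$ by the method of Bunch and Hopcroft (1974). We assume exact arithmetic.

## Appendix B. Proof of Theorem 2

We first prove the extrapolation formula and then identify the functions to which it applies. Theorem 3 is assumed here.

**Proof of Lemma 1.** The function $F(\xi)=f((1+1/\xi)/2)$ is holomorphic and bounded by $M$ on $\operatorname{Re}\xi>0$. The residues of $2F(\xi)/((\xi^2-1)B(\xi))$ in this half-plane sum to
$$\frac{F(1)-\sum_j\beta_jF(\xi_j)}{B(1)}.$$
Integrate along $\operatorname{Re}\xi=\varepsilon$, close the contour to the right, and let $\varepsilon\to0$. Since $|B|=1$ on the imaginary axis, the sum has modulus at most $\frac1{2\pi}\int_{\mathbb R}\frac{2M}{1+y^2}dy=M$. The error bound follows from $0<B(1)\le\exp(-2\sum_j\xi_j)\le e^{-un}$.

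For the weights,
$$\frac1{|B'(\xi_j)|}=2\xi_j\prod_{l\ne j}\frac{j+l}{|j-l|}=\xi_j\binom{n+j}{j}\binom nj\le u\,2^{n+j}\binom nj.$$
Hence $\sum_j|\beta_j|\le\frac{2u}{1-u^2}6^n\le6^n$. ∎

**Lemma 5 (Two bounded functions).** *The following functions of $\omega\in\mathbb H$ are holomorphic and satisfy*

1. *$|g(1,\sigma^2\omega^2)|\le4\rho N$;*
2. *$|g(z(\omega),s\sqrt\omega)|\le N$ for every real $s\ge4000\,C_1\theta$.*

**Proof.** For $x\ge0$, we have $|\sigma^2\omega^2+x|=|\sigma\omega+i\sqrt x|\,|\sigma\omega-i\sqrt x|\ge\sigma^2/4$. Together with $\operatorname{tr}K\le\theta N$, this gives the first claim.

For the second, we first show that (2) implies $|g(z,s)|\le N$. For $i\notin S$, Jacobi's formula gives
$$G_{S\cup\{i\}}(s)-G_S(s)=\int_0^1v_i^\top(sI+uv_iv_i^\top+\Sigma_S)^{-1}v_i\,du.\tag{3}$$
This holds for $s>0$, and by analytic continuation for $\operatorname{Re}s>0$. The derivative $\partial_zg$ is the sum over $i$ of the $\mathbb E_z$-average of (3) over the other $N-1$ indices. Theorem 3 with $P=uv_iv_i^\top$ therefore gives $|\partial_zg|\le2\theta N/\operatorname{Re}s$.

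The first condition in (2) reads $2\operatorname{Re}z\ge|z|^2+\eta|z|$, so it holds on the whole segment from $0$ to $z$. Since $g(0,s)=0$ and $|z|\le2$, integration gives $|g(z,s)|\le N$.

Now let $z=z(\omega)$, whose denominator has positive real part. Using $|\omega|>1/2$,
$$\frac{1-|1-z|^2}{|z|}=\frac{2\operatorname{Re}(\omega+\omega^{5/6})}{|2+\omega+\omega^{5/6}|}\ge\frac{2\cos(5\pi/12)|\omega|^{5/6}}{7|\omega|}\ge\frac{|\omega|^{-1/6}}{14}=:\eta.$$
Here $\eta\le1$ and $\eta^{-3}=2744|\omega|^{1/2}$. Also, $\operatorname{Re}(s\sqrt\omega)\ge s|\omega|^{1/2}/\sqrt2\ge C_1\theta\eta^{-3}$. Thus (2) holds along the curve. ∎

**Proof of Theorem 2.**

*Bias.* We have $s_l\ge\sigma^2/(4\kappa^2)\ge4000\,C_1\theta$ and $z(1)=1$. Lemmas 1 and 5 give
$$\Big|g(1,s_l)-\sum_j\beta_j\,g\big(z(\omega_j),s_l\sqrt{\omega_j}\big)\Big|\le Ne^{-3m},$$
$$\Big|g(1,\sigma^2)-\sum_l\beta'_l\,g(1,s_l)\Big|\le4\rho Ne^{-\kappa m}.$$
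Since $6^me^{-3m}\le e^{-m}$, it follows that $|\mathbb E\hat D_m-D|\le Ne^{-m}+4\rho Ne^{-\kappa m}$.

*Fluctuations.* All noise levels in (1) exceed $\theta$. By (3), changing one mark changes each $G$ in (1) by at most $1$. It therefore changes $\hat D_m$ by at most $6^{J+m}$.

McDiarmid's inequality (1989) states that a function of $N$ independent variables, with differences bounded by $c$, deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(Nc^2)}$. We have $e^{2m}36^{J+m}\le e^{4J}$, because $m\le J/24$, and $N\ge e^{5J}\log(2/\delta)$. Hence
$$\mathbb P\big(|\hat D_m-\mathbb E\hat D_m|>Ne^{-m}\big)\le2(\delta/2)^{e^J}.$$
The Chernoff bound gives
$$\mathbb P\big(|S(24m/J)|>48mN/J\big)\le e^{-8N/J}\le(\delta/2)^{e^J}.$$
There are at most $J$ stages, and none unless $J\ge24$. In that case $3J(\delta/2)^{e^J}\le\delta$. So, with probability at least $1-\delta$, all stages satisfy
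$$|\hat D_m-D|\le\Delta_m,\qquad|S(24m/J)|\le48mN/J.$$
We work on this event.

*Relative error.* If stage $m$ returns, then $r|D|\ge r|\hat D_m|-r\Delta_m\ge\Delta_m\ge|\hat D_m-D|$. If no stage returns, the answer is exact.

*Stopping time.* The claim is trivial if $J=0$ or $D=0$. Otherwise $J\ge\Lambda/10$. Let $L\ge1$ be the logarithm displayed in the theorem, and choose a power of two $m$ with $L/\kappa\le m<2L/\kappa$. Then $3\Delta_m\le r|D|$.

If $24m\le J$, we get $r|\hat D_m|\ge(3-r)\Delta_m\ge(1+r)\Delta_m$, so the algorithm returns by stage $m$. If $24m>J$, then $N<24mN/J$. In both cases,
$$\tau\le\frac{48mN}{J}\le\frac{960\,LN}{\kappa\Lambda}\le10^{10}\sqrt{1+\rho}\,\frac{LN}{\Lambda}.\qquad∎$$

## Appendix C. Background Material for the Proof of Theorem 3

Fix $\lambda>0$ and an integer $\ell\ge1$. Let $\phi\in\mathbb R^{d\times2\ell}$ have independent $\mathcal N(0,1/\lambda)$ entries, and put $a_i=\frac12\|\phi^\top v_i\|^2$. Gaussian integration gives, for every index set $T$,
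$$\mathbb E_\phi\prod_{i\in T}e^{-a_i/2}=\det\Big(I+\frac{K_T}{2\lambda}\Big)^{-\ell}.\tag{4}$$

The first tool is a matrix version of the positivity of Fisher information. Let $Q(a)$, $a\ge0$, be a smooth family of positive definite Hermitian $3\times3$ matrices. Assume that $Q,Q',Q''$ and $Q'Q^{-1}Q'$ are bounded, and define
$$R(a)=Q'+\frac a\ell\big(Q''-Q'Q^{-1}Q'\big).$$
Let $\mathcal F$ be a finite-dimensional Hilbert space and $\mathcal G=(\mathbb C^3)^{\otimes N}\otimes\mathcal F$. Put $Q_\phi=Q(a_1)\otimes\dots\otimes Q(a_N)\otimes I$. Let $R_{\phi,i}$ be the same product with its $i$-th factor replaced by $R(a_i)$. A superscript $(i)$ means that a matrix acts on the $i$-th factor.

**Lemma 6 (Integration by parts).** *For deterministic $Y_1,\dots,Y_d\in\mathcal G$ and $Z_i=\sum_\mu v_{i\mu}Y_\mu$,*
$$\mathbb E_\phi\sum_iZ_i^*R_{\phi,i}Z_i\le\lambda\,\mathbb E_\phi\sum_\mu Y_\mu^*Q_\phi Y_\mu.$$

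**Proof.** Let $W=e^{-\lambda\|\phi\|_F^2/2}Q_\phi$ and $\Gamma=Q^{-1}Q'$. Fix a column $c$ and write $\partial_\mu=\partial/\partial\phi_{\mu c}$. Then
$$\partial_\mu\partial_\nu W=(\partial_\mu W)W^{-1}(\partial_\nu W)+W\partial_\mu(W^{-1}\partial_\nu W).$$
Multiply by $Y_\mu^*$ and $Y_\nu$, sum over $\mu,\nu$, and integrate over $\phi$. The left side integrates to zero, by Gaussian decay. The first term on the right gives $\|W^{-1/2}\sum_\nu(\partial_\nu W)Y_\nu\|^2\ge0$. So the second term has a nonpositive integral.

By the product form of $W$,
$$\partial_\mu(W^{-1}\partial_\nu W)=-\lambda\delta_{\mu\nu}I+\sum_iv_{i\mu}v_{i\nu}\big[\Gamma(a_i)+(\phi^\top v_i)_c^2\,\Gamma'(a_i)\big]^{(i)}.$$
Average over the $2\ell$ columns and use $Q(\Gamma+\frac a\ell\Gamma')=R$. ∎

The second tool inverts (4). It is an operator form of the standard Gram representation of fermionic integrals (see Salmhofer, 1999).

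**Lemma 7 (Determinants from commuting operators).** *There are a finite-dimensional Hilbert space $\mathcal F$, a unit vector $\Omega$ and commuting operators $F_1,\dots,F_N$ such that, for all $T$,*
$$\Omega^*\prod_{i\in T}F_i\,\Omega=\det\Big(I+\frac{K_T}{2\lambda}\Big)^{\ell},\qquad\|F_i-I\|\le(1+2\theta/\lambda)^\ell-1.$$

**Proof.** Work in the exterior algebra of $\mathbb C^d\oplus\mathbb C^d$, with unit $\Omega_0$. Let $c_i^*$ and $\tilde c_i^*$ be exterior multiplication by $(v_i,0)$ and $(0,v_i)$. These operators and their adjoints have norm $\|v_i\|$. Their only nonzero anticommutators are $\{c_i,c_j^*\}=\{\tilde c_i,\tilde c_j^*\}=K_{ij}$.

Hence the operators $\psi_i=c_i+\tilde c_i^*$ and $\chi_i=c_i^*-\tilde c_i$ all anticommute. The products $n_i=\psi_i\chi_i$ commute and satisfy $\|n_i\|\le4\theta$. For $T=\{i_1,\dots,i_m\}$,
$$\Omega_0^*\prod_{i\in T}n_i\,\Omega_0=\Omega_0^*\psi_{i_m}\cdots\psi_{i_1}\chi_{i_1}\cdots\chi_{i_m}\Omega_0=\|v_{i_1}\wedge\dots\wedge v_{i_m}\|^2=\det K_T.$$
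Expansion in principal minors gives $\Omega_0^*\prod_{i\in T}(I+n_i/(2\lambda))\Omega_0=\det(I+K_T/(2\lambda))$. Take $F_i=(I+n_i/(2\lambda))^{\otimes\ell}$ and $\Omega=\Omega_0^{\otimes\ell}$. ∎

## Appendix D. Proof of Theorem 3

The case $z=0$ is immediate. Otherwise set
$$q=\frac{\eta|z|}{16},\qquad\zeta=z-q,\qquad\ell=\lceil54000\,\eta^{-2}\rceil,\qquad\lambda=2\cdot10^9\,\theta\eta^{-3}.$$
Condition (2) implies
$$q\le\tfrac1{16},\qquad|\zeta|\le|z|\le2,\qquad2\operatorname{Re}\zeta\ge|z|^2+14q,\qquad\operatorname{Re}s\ge2\lambda.\tag{5}$$
The operators $f_i=F_i-I$ from Lemma 7 satisfy $\|f_i\|\le4\ell\theta/\lambda\le\eta/6144$.

We give each input three states. State $0$ means absent and has weight $1-z$. States $1$ and $2$ both mean present and have weights $q$ and $\zeta$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb C^3$, $\mathbf 1=e_0+e_1+e_2$ and $t=\operatorname{diag}(0,1,1)$. With $h=e^{-a/2}$ and $b=1/(4+a)$, define
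$$Q(a)=\begin{pmatrix}1-q-qb&qb&-h\bar\zeta\\ qb&q-qb&0\\-h\zeta&0&2h\operatorname{Re}\zeta\end{pmatrix}.$$
With $\pi=(1-q,q,0)^\top$, its column sums are
$$\mathbf 1^\top Q=\pi^\top+h\zeta(e_2-e_0)^\top,\qquad\text{so that}\qquad\mathbf 1^\top Q\mathbf 1=1.\tag{6}$$

**Lemma 8 (A single input).** *For all $a\ge0$, we have $Q\succeq\frac q2\operatorname{diag}(1,1,h)$. Moreover, for all $y\in\mathbb C^3$,*
$$\operatorname{Re}(y^*Qty)+y^*Ry\ge h\Big(\frac{\eta|z|}{3072}|y_0|^2+\operatorname{Re}\zeta\,|y_2|^2\Big).\tag{7}$$

**Proof.** Write $w=y_1-y_0$. Then
$$y^*Qy=(1-q)|y_0|^2+q|y_1|^2-qb|w|^2+2h\operatorname{Re}\zeta\,|y_2|^2-2h\operatorname{Re}(\zeta\bar y_2y_0).$$
We have $b|w|^2\le\frac12(|y_0|^2+|y_1|^2)$. By (5), $|\zeta|^2/(1-2q)\le|z|^2+10q$, so
$$2|\zeta||y_0||y_2|\le(1-2q)|y_0|^2+(|z|^2+10q)|y_2|^2.$$
Together with (5) and $h\le1$, these give the first claim. The last row of $Q'$ is $O(h)$, so the boundedness assumptions of Appendix C also follow.

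Next use $b'=-b^2$ and $h'=-h/2$. The terms coupling $y_0$ and $y_2$ cancel in the following sum:
$$\begin{aligned}\operatorname{Re}(y^*Qty)+y^*Q'y&=q|y_1|^2-qb\operatorname{Re}(\bar wy_1)+qb^2|w|^2+h\operatorname{Re}\zeta\,|y_2|^2\\&\ge\tfrac q2\big(|y_1|^2+b^2|w|^2\big)+h\operatorname{Re}\zeta\,|y_2|^2\\&\ge\tfrac{qb^2}6\big(|y_0|^2+|y_1|^2\big)+h\operatorname{Re}\zeta\,|y_2|^2.\end{aligned}\tag{8}$$

It remains to bound the Hermitian matrix $C=Q''-Q'Q^{-1}Q'=Q\Gamma'$. The last column of $Q$ is proportional to $h$. Thus $\Gamma e_2=-e_2/2$ and $Ce_2=0$, so we may set $y_2=0$ when evaluating $y^*Cy$. In that case,
$$y^*Q''y=-2qb^3|w|^2,\qquad Q'y=(-qb^2w,\ qb^2w,\ h\zeta y_0/2)^\top.$$
The first claim bounds $Q^{-1}$ and yields
$$-y^*Cy\le(2qb^3+4qb^4)|w|^2+\frac{h|z|^2}{2q}|y_0|^2\le3qb^3|w|^2+128\,q\eta^{-2}h|y_0|^2.$$
We have $ab\le1$. Also $ah\le35b^2$, since $a(4+a)^2e^{-a/2}$ is largest at $a=4$. Hence
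$$-\frac a\ell\,y^*Cy\le\frac{4486\,qb^2}{\eta^2\ell}\big(|y_0|^2+|y_1|^2\big)\le\frac{qb^2}{12}\big(|y_0|^2+|y_1|^2\big).$$
Subtract this from (8) and use $b^2\ge h/16$ to obtain (7). ∎

**Proof of Theorem 3.** On $\mathbb C^d\otimes\mathcal G$, define the inner product
$$\langle Y,Y'\rangle=\mathbb E_\phi\sum_\mu Y_\mu^*Q_\phi Y'_\mu$$
and the operators
$$\hat t_i=t^{(i)}+(e_2e_0^\top)^{(i)}f_i,\qquad H=sI+P\otimes I+\sum_iv_iv_i^\top\otimes\hat t_i.$$

*Step 1: $H$ is coercive.* Fix $\phi$ and $i$. Split $Z\in\mathcal G$ into components $y_0,y_1,y_2$ along the $i$-th factor. Give the remaining factors the inner product $(\cdot,\cdot)$ defined by $\bigotimes_{j\ne i}Q(a_j)\otimes I$.

Since (7) is a matrix inequality, it remains valid for these vector-valued components. The operator $f_i$ acts on $\mathcal F$ alone, so its norm is unchanged. Its contribution to $Z^*Q_\phi\hat t_iZ$ has modulus
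$$h\big|\big(2\operatorname{Re}\zeta\,y_2-\zeta y_0,\ f_iy_0\big)\big|\le h\big(\operatorname{Re}\zeta\,\|y_2\|^2+2|z|\,\|f_i\|\,\|y_0\|^2\big).$$
As $\|f_i\|\le\eta/6144$, this is at most the right side of (7). Therefore
$$\operatorname{Re}(Z^*Q_\phi\hat t_iZ)\ge-Z^*R_{\phi,i}Z.$$
Apply this to $Z_i=\sum_\mu v_{i\mu}Y_\mu$, sum over $i$, and use Lemma 6 and $P\succeq0$. We obtain
$$\operatorname{Re}\langle Y,HY\rangle\ge(\operatorname{Re}s-\lambda)\langle Y,Y\rangle\ge\tfrac12\operatorname{Re}s\,\langle Y,Y\rangle.\tag{9}$$

*Step 2: one system for all subsets.* Fix a unit vector $u\in\mathbb C^d$. Let $X\in\mathbb C^d\otimes(\mathbb C^3)^{\otimes N}$ have component $(sI+P+\Sigma_{\{i:\alpha_i\ne0\}})^{-1}u$ at $\alpha\in\{0,1,2\}^N$. Then
$$\Big(sI+P\otimes I+\sum_iv_iv_i^\top\otimes t^{(i)}\Big)X=u\otimes\mathbf 1^{\otimes N}.$$
Put $M_i=I+(e_2(e_2-e_0)^\top)^{(i)}f_i$. Direct multiplication gives
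$$M_it^{(i)}=t^{(i)}+(e_2e_2^\top)^{(i)}f_i=\hat t_iM_i.$$
Because the $f_i$ commute, $M_j$ commutes with $M_i$, $t^{(i)}$ and $\hat t_i$ for $j\ne i$. Each $M_i$ also fixes $E_u=u\otimes\mathbf 1^{\otimes N}\otimes\Omega$. Hence $Y=M_1\cdots M_N(X\otimes\Omega)$ solves $HY=E_u$.

By (6), $\langle E_u,E_u\rangle=1$. So (9) and the Cauchy–Schwarz inequality give $\langle Y,Y\rangle^{1/2}\le2/\operatorname{Re}s$.

*Step 3: recovering the complex average.* By (6), applying $\mathbf 1^\top Q(a_i)$ after $M_i$ gives the operator-valued row vector
$$\pi^\top+\zeta e^{-a_i/2}F_i\,(e_2-e_0)^\top.$$
Expand the tensor product of these rows over the set $T$ of factors that use the second summand. By (4) and Lemma 7, each term acquires the coefficient
$$\mathbb E_\phi\prod_{i\in T}e^{-a_i/2}\cdot\Omega^*\prod_{i\in T}F_i\,\Omega=1.$$
The averaged functional is therefore the $N$-fold tensor power of $\pi^\top+\zeta(e_2-e_0)^\top=(1-z,q,\zeta)$. The vector $X$ does not distinguish states $1$ and $2$, and $q+\zeta=z$. For every unit vector $u'$, it follows that
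$$\langle E_{u'},Y\rangle=u'^*\,\mathbb E_z(sI+P+\Sigma_S)^{-1}u.$$
By Step 2, the left side has modulus at most $2/\operatorname{Re}s$. ∎

## Appendix E. Proof of Theorem 4

We first construct two laws for the multiplicity of an input. To *thin* a multiplicity at rate $p$ means to retain each copy independently with probability $p$.

**Lemma 9 (Two laws).** *For $\beta\ge1$, there are laws $\mu_+,\mu_-$ on $\{0,1,2,\dots\}$ with these properties.*

1. *Their means agree, their second moments are at most $2$, and $\mu_\pm(\{1\})\ge1/2$.*
2. *After thinning at any rate $p\in(0,1]$, their total variation distance is at most $e^{-\beta/(4p)}$.*
3. *The numbers $\gamma_\pm=\sum_j\mu_\pm(\{j\})\log(1+\rho j)$ satisfy $\gamma_--\gamma_+\ge c_1e^{-2\beta}$, where $c_1>0$ depends only on $\rho$.*

**Proof.** On the unit disc, let
$$f_\beta(u)=(1-u)^6e^{-\beta/(1-u)}=\sum_j\nu_\beta(j)u^j.$$
Its third derivative is a fixed linear combination of the functions $\beta^i(1-u)^{3-i}e^{-\beta/(1-u)}$, $0\le i\le3$. Since $\operatorname{Re}\frac1{1-u}\ge\frac12$, both $f_\beta$ and $f_\beta'''$ are $O(\beta^3e^{-\beta/2})$. Parseval's identity and the Cauchy–Schwarz inequality give
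$$\sum_j(1+j^2)|\nu_\beta(j)|\le C_2e^{-\beta/4}\tag{10}$$
with an absolute constant $C_2$. Letting $u\uparrow1$ shows that $\sum_j\nu_\beta(j)=\sum_jj\nu_\beta(j)=0$.

Take the positive and negative parts of $\nu_\beta/(2C_2)$, and complete each to a probability law by adding the same mass at $1$. This defines $\mu_+$ and $\mu_-$ and proves the first claim.

Thinning replaces $f_\beta(u)$ by $f_\beta(1-p+pu)=p^6f_{\beta/p}(u)$. So (10), applied to $\beta/p$, proves the second claim.

Finally, $\log(1+\rho j)=\int_0^\infty(1-e^{-\rho jx})e^{-x}\,dx/x$. Thus
$$\gamma_--\gamma_+=\frac1{2C_2}\int_0^\infty f_\beta(e^{-\rho x})e^{-x}\,\frac{dx}x.$$
The integrand is positive, and $f_\beta(e^{-\rho x})\ge2^{-6}e^{-2\beta}$ for $\rho x\ge1$. ∎

**Proof of Theorem 4.** Put $T=\lfloor\log_2(1/\delta)\rfloor-2\ge1$ and $M=\lfloor N/T\rfloor$. Then $\log M=\Lambda+O(1)$. By taking $c$ small, we may assume that $M$ is large and $r$ is small.

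Fix a small absolute constant $\varepsilon\le1/2$. Replace $r$ by $\max\{r,M^{-\varepsilon}\}$, which only weakens the hypothesis. Set
$$\beta=\tfrac14\log(1/r),\qquad p=\frac\beta{4\log M}\in\Big[\frac1{4\log M},\frac\varepsilon{16}\Big].$$
It suffices to prove that $n>pN/2$.

*Two random datasets.* Split the $N$ places into $T$ groups of size $M$ or $M+1$, which use disjoint labels. Let $m=\lfloor\alpha M\rfloor$, where $\alpha\le1/20$ depends only on $\theta$ and $\sigma^2$. In each group, give $m$ labels independent multiplicities from $\mu_+$ or from $\mu_-$. Fill the remaining places with one padding label. If the multiplicities exceed the group size, fill the group arbitrarily.

Generate a uniformly random order as follows. Retain each input with probability $p$. List the retained inputs in random order, and then the others in random order.

*Coupling one group.* By Lemma 9, the two constructions can be coupled so that the retained counts of all $m$ labels agree, except with probability $m/M\le0.05$.

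By Chebyshev's inequality, except with probability $0.08$, the following hold for both signs. The total multiplicity of these labels is within $10\sqrt m$ of its common mean. Their contribution to $\log\det(I+K/\sigma^2)$ is within $10\rho\sqrt m$ of $m\gamma_\pm$.

In that case, the two padding sizes are at least $M/2$ and differ by at most $20\sqrt m$. Unimodality of the binomial law gives
$$d_{\rm TV}\big(\operatorname{Bin}(a,p),\operatorname{Bin}(a+1,p)\big)=p\max_j\mathbb P(\operatorname{Bin}(a,p)=j)=O(\sqrt{p/a}).$$
So the retained padding counts can also be made equal, except with probability $O(\sqrt p)$. This is at most $0.1$ for small $\varepsilon$.

For large $M$, at least $p(M+1)/2$ inputs are retained, except with probability $0.1$. All these events hold together with probability at least $1/2$.

*All groups.* Couple the groups independently. With probability at least $2^{-T}\ge4\delta$, every coupling succeeds. The two orders can then be chosen to agree on at least their first $pN/2$ inputs. Moreover,
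$$D_\pm=N\log\sigma^2+Tm\gamma_\pm+O(T\sqrt M),\qquad\tfrac12\log(1+\rho)\le\gamma_\pm\le2\rho.$$
If $\sigma^2\ge1$, the second term gives $|D_\pm|\ge cN$. If $\sigma^2<1$, the first term does so, once we choose $2\rho\alpha\le\frac12|\log\sigma^2|$. Thus both datasets belong to the class in the theorem.

Since $e^{-2\beta}=\sqrt r\ge M^{-1/4}$ and $|D_\pm|=O(N)$, there is $c_2=c_2(\theta,\sigma^2)>0$ such that, for small $r$ and large $M$,
$$D_--D_+\ge c_2N\sqrt r>r(|D_-|+|D_+|).$$
No answer has relative error at most $r$ for both datasets.

Suppose that $n\le pN/2$, and run the rule on both with the same internal randomness. Whenever every coupling succeeds, at least one run is inaccurate or reads more than $n$ inputs. By hypothesis, this has probability at most $2\delta$, contradicting the lower bound $4\delta$. ∎
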